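\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cto}{\overset{\mathcal L\mid\omega}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{SAGA is stochastic gradient descent on an exponential clock,\\
even for nonsmooth losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the SAGA algorithm with decreasing step on an empirical risk built from
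$N$ independent observations, when $N$ and the number $n$ of iterations grow
together. The losses are convex, but they need be neither differentiable nor
strongly convex. We prove that $n$ iterations of SAGA obey the same central limit
theorem as $N(e^{n/N}-1)$ iterations of stochastic gradient descent. This holds as
long as the expected number of observations not yet sampled tends to infinity.
After $N\log N$ subgradient evaluations, the objective gap is $O_\PP(N^{-2})$, even
for a piecewise linear problem such as quantile regression. We also prove a matching
convolution theorem: a weighted average of the SAGA iterates is asymptotically
efficient among all regular procedures that see the same sampled observations. The
limit theorems hold uniformly over the $\lambda$-SAGA family of Bercu, Fredes and
Gbaguidi.
\end{abstract}

\section{Introduction}
Let $\omega_1,\dots,\omega_N$ be independent observations with law $P$, and let
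$\varphi(x,\omega)$ be a loss which is convex in $x\in\R^d$. We want to compute a
solution $x^*$ of
\begin{equation}\tag{$\mathcal P$}\label{P}
\min_{x\in\R^d}f(x),\qquad f(x)=\frac1N\sum_{k=1}^Nf_k(x),\qquad
f_k(x)=\varphi(x,\omega_k).
\end{equation}
At iteration $n$, a stochastic algorithm receives the function $f_{U_n}$. The
indices $U_1,U_2,\dots$ are uniform on $\{1,\dots,N\}$, independent of each other and
of the data. Stochastic gradient descent (SGD) uses one gradient of $f_{U_n}$ and then
forgets it. The SAGA algorithm of \citet{defazio2014} stores the latest gradient of
each $f_k$ in a table, and uses the table as a control variate.

\citet{bercu2024} gave this control variate a weight $\lambda\in[0,1]$, so that
$\lambda=0$ is SGD and $\lambda=1$ is SAGA. For fixed $N$ and step $1/n$, they proved
\begin{equation}\label{bfg}
\sqrt n\,(X_n-x^*)\overset{\mathcal L}{\longrightarrow}
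\cN_d\big(0,(1-\lambda)^2\Sigma_1\big),
\end{equation}
where $\Sigma_1$ is the asymptotic covariance of SGD. This measures variance
reduction by an exact constant, but it has three limitations. The limit is degenerate
for SAGA itself. It concerns a number of passes $n/N$ which is arbitrarily large
relative to $N$, whereas a large data set is visited only a few times. Finally, the
gradient of every $f_k$ has to be continuous at $x^*$. This excludes median and
quantile regression and support vector machines, whose solutions typically lie on kinks.

\medskip
\noindent\textbf{Our contributions.}
We let $n$ and $N$ tend to infinity together, in fixed dimension, and address four
questions.
\begin{enumerate}[label=(\alph*)]
\item Does SAGA keep its geometric rate when the gradients are discontinuous?
\item What is the law of its error after a given number of passes?
\item Can any other use of the same samples do better?
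\item Can the best accuracy be reached without knowing any constant of the problem?
\end{enumerate}
All four answers involve one deterministic sequence $(m_n)$, which we call the
\emph{clock}. After $t=n/N$ passes, it is close to
\begin{equation}\label{clocklimit}
N\,\mathfrak m_\lambda(t),\qquad
\mathfrak m_\lambda(t)=\frac{\log\big(1+(1-\lambda)^2(e^t-1)\big)}{(1-\lambda)^2},
\qquad \mathfrak m_1(t)=e^t-1 .
\end{equation}
With a suitable decreasing step, the squared error is of order $1/m_n$ down to the
level $N^{-2}$ (Theorem~\ref{th:rate}). The vector $\sqrt{m_n}(X_n-x^*)$ has the
Gaussian limit of SGD, whatever $\lambda$ is (Theorem~\ref{th:clt}). A weighted average
of the iterates has the Polyak--Ruppert covariance on the same clock, without any
tuning (Theorem~\ref{th:avg}). For $\lambda=1$, no regular procedure does better
(Theorem~\ref{th:eff}). For SAGA, the limit theorems reach every horizon with
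$\log N-n/N\to\infty$. The efficiency bound fails beyond this range.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:algo} defines the
algorithm, its clock and the assumptions. Section~\ref{sec:main} states the results
and proves the rate of convergence. Section~\ref{sec:ex} gives examples. The
remaining proofs are in the appendices.

\section{Related work}\label{sec:related}
Geometric convergence on smooth strongly convex sums was proved for SAG by
\citet{schmidt2017} and for SAGA by \citet{defazio2014}; see \citet{zhu2026} for a
recent unified analysis. The statistical accuracy of variance-reduced methods was
studied by \citet{frostig2015}, \citet{daneshmand2016} and \citet{lei2026}. These
works give upper bounds for smooth losses. Besides \eqref{bfg}, central limit theorems
are known for methods that reduce the variance by enlarging the batches
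\citep{lei2020}. We know of no limit law for SAGA when $N$ grows with $n$.

For nonsmooth strongly convex sums in high dimension, accuracy $\epsilon$ requires
$\Omega(N+\sqrt{N/\epsilon})$ oracle calls in the worst case \citep{woodworth2016}.
This is $N^{3/2}$ for $\epsilon=N^{-2}$. Typical data can be easier. The closest
precedent for Theorem~\ref{th:rate} is the refined analysis of dual coordinate ascent
for almost smooth losses by \citet{shalev2013}. It gives geometric convergence down to
a level set by the number of observations near a kink. It relies on a linear
predictor, a ridge penalty and the conjugate of the loss, and it gives neither the
exact exponent nor a limit law. \citet{rodomanov2024} analyse variance reduction under
approximate smoothness, which includes H\"older gradients. For quantile regression,
the special-purpose method of \citet{portnoy1997} also exploits the fact that few
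residuals change sign near the solution.

Several ideas used below are classical. Averaging is due to \citet{ruppert1988} and
\citet{polyak1992}, and we use their summation by parts. The recursion for the error in
the table is that of \citet{defazio2014}, in the form given by \citet{bercu2024}. In
survey sampling, the mean over the distinct units of a sample improves on the mean over
all draws \citep{basu1958}. \citet{schmidt2017} suggest normalizing SAG by the number
of distinct indices seen, and our step for SAGA involves the expectation of this number.
Theorem~\ref{th:eff} is modelled on the convolution theorem of \citet{hajek1970}.

One standard tool is not accurate enough here. For nonsmooth losses, the linear
expansion of $x^*$ around the population minimizer has an error of order $N^{-3/4}$
\citep{bahadur1966,kiefer1967}, and SAGA gets much closer to $x^*$ than that. We
therefore expand around the random point $x^*$ itself, down to the scale $1/N$ and with
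no logarithmic loss (Lemma~\ref{lem:geo}).

\section{The $\lambda$-SAGA algorithm and its clock}\label{sec:algo}
Let $\nabla\varphi(x,\omega)$ be any measurable selection of the subdifferential
$\partial\varphi(x,\omega)$ in $x$. Write $\nabla f_k=\nabla\varphi(\cdot,\omega_k)$
and $\nabla f=N^{-1}\sum_k\nabla f_k$. Starting from a fixed $X_0\in\R^d$, the
algorithm is
\begin{equation}\tag{$\lambda$-SAGA}
X_n=X_{n-1}-\gamma_nD_n,\qquad
D_n=\nabla f_{U_n}(X_{n-1})-\lambda\Big(g_{n-1,U_n}-\frac1N\sum_{k=1}^Ng_{n-1,k}\Big).
\end{equation}
The table is updated by $g_{n,U_n}=\nabla f_{U_n}(X_{n-1})$ and $g_{n,k}=g_{n-1,k}$ for
$k\ne U_n$. Unlike \citet{bercu2024}, we start from the empty table $g_{0,k}=0$. There
is thus no preliminary pass, and $X_n$ costs exactly $n$ subgradient evaluations. The
parameter $\lambda\in[0,1]$ may depend on $N$ in any way.

Let $q=1-1/N$. The index $U_n$ is new with probability $q^{n-1}$, and its noise is then
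not reduced. Otherwise, near $x^*$, its noise is multiplied by about $1-\lambda$. This
motivates the definitions
\begin{equation}\label{clock}
v_n=q^{n-1}+(1-\lambda)^2(1-q^{n-1}),\qquad
m_n=\sum_{i=1}^n\frac1{v_i},\qquad b_n=v_nm_n .
\end{equation}
For SGD, $m_n=b_n=n$. For SAGA,
\begin{equation}\label{clocksaga}
m_n=(N-1)(q^{-n}-1),\qquad b_n=N(1-q^n),
\end{equation}
and $b_n$ is the expected number of distinct indices among $U_1,\dots,U_n$. If
$\lambda$ is fixed and $n/N\to t$, a Riemann sum gives $m_n/N\to\mathfrak m_\lambda(t)$.

Our rule is to \emph{replace $n$ by $b_n$} in the usual step and in the usual running
average:
\begin{equation}\label{step}
\gamma_n=\frac{c_n}{b_n}\quad\text{with } c_n=\kappa(b_n),\qquad
\overline X_n=\overline X_{n-1}+\frac{X_{n-1}-\overline X_{n-1}}{b_n}
=\frac1{m_n}\sum_{i=1}^n\frac{X_{i-1}}{v_i}.
\end{equation}
The following assumptions are in force throughout. Balls $B(x,r)$ are closed.

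\begin{assumption}\label{a1}
The loss is convex in $x$, measurable in $\omega$, and normalized by
$\varphi(0,\omega)=0$. Every element of $\partial\varphi(x,\omega)$ has norm at most
$L(1+\|x\|)$.
\end{assumption}

\begin{assumption}\label{a2}
The population risk $F(x)=\E[\varphi(x,\omega_1)]$ has a minimizer $\theta$. Near
$\theta$, it is twice differentiable with a Lipschitz Hessian. The matrices
\[
H=\nabla^2F(\theta),\qquad
\Gamma=\E\big[\nabla\varphi(\theta,\omega_1)\nabla\varphi(\theta,\omega_1)^T\big]
\]
are positive definite. We denote by $\rho$ the smallest eigenvalue of $H$.
\end{assumption}

\begin{assumption}\label{a3}
Let $\osc_k(x,r)$ be the diameter of $\bigcup_{y\in B(x,r)}\partial f_k(y)$. For all
$x$ near $\theta$ and all small $r>0$,
\[
\E[\osc_1(x,r)^2]\le Lr .
\]
\end{assumption}

\begin{assumption}\label{a4}
The gain $\kappa:[1,\infty)\to(0,\infty)$ is nondecreasing and $\kappa(b)/b$ is
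nonincreasing. As $b\to\infty$, $\kappa(b)=O(\log b)$ and $\lim\kappa(b)>1/(2\rho)$.
\end{assumption}

Lipschitz gradients would give the bound $O(r^2)$ in Assumption~\ref{a3}. The bound $Lr$
allows a jump of the gradient, provided that it meets a given ball of radius $r$ with
probability $O(r)$. Curvature is required only of $F$, so $f$ may be piecewise linear.
Assumption~\ref{a4} holds for a constant $\kappa=c>1/(2\rho)$. It also holds for
$\kappa(b)=c\log(1+b)$ with any $c>0$.

\section{Main results}\label{sec:main}
Limits are taken as $N\to\infty$, along a horizon $n=n(N)\to\infty$. With probability
tending to one, $f$ has a minimizer, and $x^*$ denotes any measurable choice of one. We
write $W_N\cto\nu$ if $\E[h(W_N)\mid\omega_1,\dots,\omega_N]\to\int h\,d\nu$ in
probability for every bounded continuous $h$. This describes the randomness of the
algorithm on a given data set, as \eqref{bfg} does. It implies ordinary convergence in law.

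\subsection{Rate of convergence}
\begin{theorem}\label{th:rate}
If $c_n^3m_n=O(N^2)$, then
\[
\|X_n-x^*\|^2+f(X_n)-f(x^*)=O_\PP\Big(\frac{c_n}{m_n}\Big).
\]
In particular, SAGA with $\kappa=c>1/(2\rho)$ and $n=\lfloor N\log N\rfloor$ satisfies
\[
\|X_n-x^*\|=O_\PP(N^{-1}),\qquad f(X_n)-f(x^*)=O_\PP(N^{-2}).
\]
\end{theorem}

The proof uses three lemmas. The first says that near $x^*$, the function $f$ looks
quadratic at all scales larger than $1/N$.

\begin{lemma}\label{lem:geo}
There is $r_0>0$ such that, for each $\eta>0$, there exist a constant $C$ and sets
$\Omega_N$ of data, with $\liminf\PP(\Omega_N)\ge1-\eta$, on which the following holds.
The minimizer $x^*$ exists and $\|x^*-\theta\|\le CN^{-1/2}$. Choose
$\zeta_k\in\partial f_k(x^*)$ with $\sum_k\zeta_k=0$, and set
\[
\Gamma_N=\frac1N\sum_{k=1}^N\zeta_k\zeta_k^T,\qquad
\tau^2(x)=\frac1N\sum_{k=1}^N\|\nabla f_k(x)-\zeta_k\|^2,\qquad
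\ell(x)=\|x-x^*\|+\frac1N .
\]
Then $\|\Gamma_N-\Gamma\|\le CN^{-1/4}$. Moreover, for all $x\in B(x^*,r_0)$ and
$\xi\in\partial f(x)$,
\begin{align}
\|\xi-H(x-x^*)\|&\le C\big(\ell(x)^2+\ell(x)^{3/4}N^{-1/4}\big),\label{lin}\\
\tau^2(x)&\le C\ell(x).\label{tau}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

\begin{lemma}\label{lem:clock}
Let $N\ge2$. The sequences $(v_i)$ and $(\gamma_i)$ are nonincreasing, and $(b_i)$ and
$(c_i)$ are nondecreasing. For $1\le j\le i$,
\begin{equation}\label{clockfacts}
q^{i-j}\le\frac{v_i}{v_j},\qquad \frac{\min(i,N)}2\le b_i\le i\le m_i,\qquad
\frac1{v_i}\le1+\frac{m_i}N,\qquad \frac{m_i}{m_{i+1}}=1-\frac1{b_{i+1}}\ge\frac13 .
\end{equation}
If $m_n=O(N^2)$, then for all $j\ge1$,
\begin{equation}\label{sq}
\sum_{j<i\le n}\gamma_i^2\le\frac{C}{\sqrt{\min(j,N)}} .
\end{equation}
\end{lemma}
\begin{proof}
We have $v_i=(1-\lambda)^2+\lambda(2-\lambda)q^{i-1}$. Hence $v_1=1$, and
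$v_{i+1}/v_i$ is nondecreasing with values in $[q,1]$. It follows that
$b_i=\sum_{l=0}^{i-1}v_i/v_{i-l}$ is increasing and lies between $N(1-q^i)$ and $i$.
Also $v_i(N+m_i)\ge Nq^i+N(1-q^i)=N$ and $b_2\ge3/2$. This proves the monotonicity
statements and \eqref{clockfacts}.

For $i\le N$, we have $\gamma_i\le C\log(1+i)/i$. For $N<i\le n$, we have
$c_i\le C\log N$, so that $\gamma_i^2\le C(\log N)^2/(Nb_i)$. Since
$\sum_{i\le n}1/b_i\le1+\log m_n\le C\log N$, we obtain \eqref{sq}.
\end{proof}

\noindent\textbf{Convention.} To prove Theorems~\ref{th:rate}--\ref{th:avg}, we fix
$\eta$ and an arbitrary sequence of data sets in $\Omega_N$. Probabilities then refer to
the indices $(U_i)$ only, and $\F_i=\sigma(U_1,\dots,U_i)$. We take $N$ large. Constants
$C$ do not depend on $N$, on the iteration $i\le n$, on $\lambda$ or on the data set.
Since $\eta$ is arbitrary, it is enough to prove the theorems in this setting.

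Write $e_i=X_i-x^*$ and $V_i=\|e_i\|^2$. Fix $0<\mu<\rho$ with $2\mu\lim\kappa>1$. By
\eqref{lin} and Young's inequality, there is $r\in(0,r_0]$ such that
\begin{equation}\label{secant}
\langle x-x^*,\nabla f(x)\rangle\ge\mu\|x-x^*\|^2-CN^{-2},\qquad x\in B(x^*,r).
\end{equation}

Let $s_{i,k}$ be the indicator of $k\in\{U_1,\dots,U_i\}$. Subtract from each of
\[
(1-\lambda s_{i-1,U_i})\,\zeta_{U_i}\qquad\text{and}\qquad
\nabla f_{U_i}(X_{i-1})-\zeta_{U_i}-\lambda s_{i-1,U_i}\,(g_{i-1,U_i}-\zeta_{U_i})
\]
its conditional mean given $\F_{i-1}$. Call the results $\varepsilon_i$ and
$\varepsilon_i'$. As $g_{i,k}=0$ when $s_{i,k}=0$,
\begin{equation}\label{dec}
D_i=\nabla f(X_{i-1})+\varepsilon_i+\varepsilon_i'.
\end{equation}
The $\zeta_k$ are bounded and $\E[(1-\lambda s_{i-1,k})^2]=v_i$. Hence
$\|\varepsilon_i\|\le C$ and $\E\|\varepsilon_i\|^2\le Cv_i$. The error in the visited
part of the table is $A_i=N^{-1}\sum_ks_{i,k}\|g_{i,k}-\zeta_k\|^2$. We have $A_0=0$ and
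\begin{equation}\label{A}
\E[A_i|\F_{i-1}]=qA_{i-1}+\frac{\tau^2(X_{i-1})}N,\qquad
\E[\|\varepsilon'_i\|^2|\F_{i-1}]\le2\tau^2(X_{i-1})+2A_{i-1}.
\end{equation}
Jensen's inequality gives $\|\nabla f(x)\|^2\le\tau^2(x)$. Finally,
\begin{equation}\label{V}
\E[V_i|\F_{i-1}]=V_{i-1}-2\gamma_i\langle e_{i-1},\nabla f(X_{i-1})\rangle
+\gamma_i^2\,\E[\|D_i\|^2|\F_{i-1}].
\end{equation}

\begin{lemma}\label{lem:loc}
Assume $m_n=O(N^2)$. Then $\E V_i\le C$ and $\E A_i\le Ci/N$ for $i\le n$. For every
$\eta'>0$ and every sufficiently large fixed $n_0$,
\[
\liminf_{N\to\infty}\PP\big(\|e_i\|\le r\text{ for all }n_0\le i\le n\big)\ge1-\eta'.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:loc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Fix $\eta'$ and take $n_0$ as in Lemma~\ref{lem:loc}. By \eqref{clockfacts}, we may
enlarge $n_0$ so that, for some $\mu_0>0$ and all $i>n_0$,
\[
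\gamma_i\|H\|\le\frac12,\qquad 2\mu-\frac1{c_i}\ge\mu_0 .
\]
From now on, constants may depend on $n_0$. For $i\ge n_0$, let $\chi_i$ be the indicator
that $\|e_j\|\le r$ for all $n_0\le j\le i$. Set
\[
y_i=\E[\chi_iV_i],\qquad z_i=\frac{c_i}{m_i},\qquad
\beta_{i+1}=\E\big[\chi_{i}\big(\tau^2(X_{i})+A_{i}\big)\big].
\]
Note that $\gamma_iv_i=z_i$ and $N^{-2}\le Cz_i$. Since $\chi_i\le\chi_{i-1}$, relations
\eqref{secant}--\eqref{V} give
\begin{equation}\label{rec}
y_i\le(1-2\mu\gamma_i)\,y_{i-1}+C\gamma_iz_i\Big(1+\frac{\beta_i}{v_i}\Big),
\qquad n_0<i\le n .
\end{equation}
We show by induction that, for a large constant $K\ge1$,
\begin{equation}\label{ybound}
y_i\le Kz_i,\qquad n_0\le i\le n .
\end{equation}
This holds at $n_0$, because $y_{n_0}\le r^2$ and $m_{n_0}$ is bounded. Assume that it
holds before time $i$. In the rest of the induction, $C$ does not depend on $K$. By
\eqref{tau}, $\E[\chi_j\tau^2(X_j)]\le C\sqrt{Kz_j}$ for $n_0\le j<i$. We iterate
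\eqref{A} and use $q^{i-j}\le v_i/v_j$ to get
\[
\E[\chi_{i-1}A_{i-1}]\le\frac{Cv_i}N
+\frac{Cv_i\sqrt{Kc_i}}N\sum_{j\le i}\frac1{v_j\sqrt{m_j}}
\le C\sqrt K\,v_i\,\frac{\sqrt{c_im_i}}N .
\]
The last step holds because $1/v_j=m_j-m_{j-1}$, so that the sum is at most
$2\sqrt{m_i}$. Next, $z_{i-1}\le3z_i$ and $1\le v_i(1+m_i/N)$ give
$\sqrt{z_{i-1}}\le Cv_i(\sqrt{z_i}+\sqrt{c_im_i}/N)$. Therefore
\begin{equation}\label{beta}
\frac{\beta_i}{v_i}\le C\sqrt K\Big(\sqrt{\frac{c_i}{m_i}}+\frac{\sqrt{c_im_i}}N\Big)
\le C\sqrt K .
\end{equation}
Moreover,
\[
(1-2\mu\gamma_i)\,z_{i-1}\le\frac{1-2\mu\gamma_i}{1-1/b_i}\,z_i
\le\Big(1-2\mu\gamma_i+\frac1{b_i}\Big)z_i\le(1-\mu_0\gamma_i)\,z_i .
\]
Thus \eqref{rec} yields $y_i\le z_i\big(K-\gamma_i(\mu_0K-C\sqrt K)\big)$. For $K$ large,
this proves \eqref{ybound}.

On $\{\chi_n=1\}$, convexity and \eqref{lin} give
$f(X_n)-f(x^*)\le\langle\nabla f(X_n),e_n\rangle\le C(V_n+N^{-2})$. The first assertion
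follows from \eqref{ybound}, Markov's inequality and Lemma~\ref{lem:loc}. The second one
follows from \eqref{clocksaga}, which gives $m_n\sim N^2$.
\end{proof}

\begin{remark}
Inequality \eqref{beta} shows why smoothness is not needed. Take $\lambda=1$, a constant
gain and $i\ge N$. The kinks add a variance of the order of the error, that is
$\sqrt{v_i/N}$. The unsampled observations contribute a variance of order $v_i$. The
first is negligible as long as $Nv_i$, the expected number of unsampled observations, is large.
\end{remark}

\subsection{Asymptotic normality}
\begin{theorem}\label{th:clt}
Let $\kappa=c>1/(2\rho)$ and assume $m_n=o(N^2)$. Then
\[
\sqrt{m_n}\,(X_n-x^*)\cto\cN_d(0,\Sigma_c),\qquad
\Sigma_c=c^2\int_0^\infty e^{-(cH-I_d/2)s}\,\Gamma\,e^{-(cH-I_d/2)s}\,ds .
\]
In particular, whenever $\log N-n/N\to\infty$, SAGA with step
$\gamma_i=c/(N(1-q^i))$ satisfies
\[
\sqrt{N(e^{n/N}-1)}\;(X_n-x^*)\cto\cN_d(0,\Sigma_c).
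\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

The matrix $\Sigma_c$ is the asymptotic covariance of SGD with step $c/n$, and it is
positive definite. The parameter $\lambda$ acts only through the clock. For fixed
$\lambda<1$ and $n/N\to\infty$, we have $b_n\sim n$ and $m_n\sim n/(1-\lambda)^2$, so the
covariance in \eqref{bfg} reappears. For SAGA, the clock grows exponentially in $n/N$, so
$\sqrt n$ is too small a normalization.

Averaging removes the condition on $\rho$ and improves the covariance to
\[
\Sigma^*=H^{-1}\Gamma H^{-1}.
\]

\begin{theorem}\label{th:avg}
Assume that $\kappa$ is unbounded and $c_n^3m_n=o(N^2)$. Then
\[
\sqrt{m_n}\,(\overline X_n-x^*)\cto\cN_d(0,\Sigma^*).
\]
More generally, fix $J\ge1$. Let $l_j=\min\{i\ge0:m_i\ge jm_n/J\}$, with $m_0=0$, and
\[
Y_j=\frac1{m_{l_j}-m_{l_{j-1}}}\sum_{l_{j-1}<i\le l_j}\frac{X_{i-1}}{v_i}.
\]
Then $\sqrt{m_n/J}\,(Y_j-x^*)_{1\le j\le J}\cto\cN_d(0,\Sigma^*)^{\otimes J}$.
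\end{theorem}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

\begin{remark}\label{rem:gain}
For SAGA, the single gain $\kappa(b)=\log(1+b)$ covers all problems satisfying
Assumptions~\ref{a1}--\ref{a3} and all horizons with $\log N-3\log\log N-n/N\to\infty$.
Since $b_n\le N$, any horizon with $\log N-n/N\to\infty$ is covered by an unbounded concave
gain which grows slowly enough. This gain does not depend on the problem either.
\end{remark}

\begin{remark}
\citet{bercu2024} propose to keep $\lambda$ below one in order to do inference. In the
present regime this is unnecessary. For $z\ne0$ and $J\ge2$, Student's interval computed
from $\langle z,Y_1\rangle,\dots,\langle z,Y_J\rangle$ has asymptotically exact coverage
for $\langle z,x^*\rangle$, also when $\lambda=1$. This is the method of batch means
\citep[see][]{glynn1990} on the clock $(m_n)$. It needs no estimate of $H$ or $\Gamma$.
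\end{remark}

\begin{corollary}\label{cor}
Let $\kappa$ be unbounded, let $\lambda$ be fixed and let $n/N\to t\in(0,\infty)$. Then
\[
\sqrt N\,(\overline X_n-\theta)\overset{\mathcal L}{\longrightarrow}
\cN_d\Big(0,\Big(1+\frac1{\mathfrak m_\lambda(t)}\Big)\Sigma^*\Big).
\]
\end{corollary}
\begin{proof}
Taking $x=\theta$ in \eqref{lin} gives
$x^*-\theta=-H^{-1}\nabla f(\theta)+O_\PP(N^{-5/8})$. Hence $\sqrt N(x^*-\theta)$
converges to $\cN_d(0,\Sigma^*)$. This vector is a function of the data, and the
convergence in Theorem~\ref{th:avg} is conditional on the data. The two limits are
therefore independent.
\end{proof}

\subsection{Asymptotic efficiency}
Call \emph{procedure} any measurable function $\widehat X$ of
$(U_i,\omega_{U_i})_{i\le n}$ and of independent auxiliary randomness. A procedure sees
the sampled functions entirely, has unlimited memory and computing time, and may even
depend on $P$. We call it \emph{regular} if its normalized error has a limit law
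conditionally on the data, as in Theorems~\ref{th:clt} and~\ref{th:avg}.

\begin{theorem}\label{th:eff}
Assume $\liminf n/N>0$ and $\log N-n/N\to\infty$. If a procedure satisfies
\[
\sqrt{N(e^{n/N}-1)}\;(\widehat X-x^*)\cto\nu,
\]
then $\nu=\cN_d(0,\Sigma^*)*\nu'$ for some probability measure $\nu'$. If
$n/N\to\infty$, the same conclusion holds under ordinary convergence in law.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:eff}.
\end{proof}

By Theorem~\ref{th:avg} and Remark~\ref{rem:gain}, averaged SAGA attains this bound, with
$\nu'=\delta_0$, over the whole range. In particular, no choice of $\lambda<1$ and no use
of second-order information can improve on it.

\begin{remark}
The upper end of the range is sharp. If $\log N-n/N$ is bounded above, the classical
coupon collector theorem shows that all indices are drawn with probability bounded away
from zero. On this event a procedure can return $x^*$ exactly. Every limit law of its
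error then has an atom, so it has no Gaussian factor.
\end{remark}

\section{Examples}\label{sec:ex}
\textbf{Quantile regression.} Let $\omega=(w,y)$ with $w\in\R^d$ bounded, let
$0<\alpha<1$, and set
\[
\varphi(x,\omega)=\psi(y-\langle w,x\rangle)-\psi(y),\qquad
\psi(s)=s(\alpha-\mathbf 1_{s<0}).
\]
Suppose that $y$ has a conditional density $p(\cdot|w)$ which is bounded and Lipschitz,
uniformly in $w$. Then $\nabla^2F(x)=\E[p(\langle w,x\rangle|w)\,ww^T]$ is Lipschitz.
Suppose also that $F$ has a minimizer at which this matrix is positive definite. Then
$\Gamma\succeq\min(\alpha,1-\alpha)^2\,\E[ww^T]$ is positive definite too. Finally,
\[
\osc_k(x,r)\le\|w_k\|\,\mathbf 1_{\{|y_k-\langle w_k,x\rangle|\le r\|w_k\|\}},
\]
and this event has probability $O(r)$. Assumptions~\ref{a1}--\ref{a3} hold, with no
moment condition on $y$. Here $f$ is piecewise linear, and the algorithm uses no
smoothing, penalty or projection.

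\medskip
\noindent\textbf{Classification.} With bounded features, the logistic loss satisfies
Assumptions~\ref{a1} and~\ref{a3}. So does the hinge loss, with or without a ridge
penalty, if the margin $y\langle w,x\rangle$ has a density bounded uniformly for $x$ near
$\theta$. In both cases our results apply as soon as Assumption~\ref{a2} holds.

\medskip
\noindent\textbf{Size of the gain.} The table gives $\mathfrak m_\lambda(t)$, evaluated
from \eqref{clocklimit}. It is the number of passes that SGD needs to match $t$ passes of
$\lambda$-SAGA, in the limit $N\to\infty$.
\begin{center}
\begin{tabular}{l|cccc}
 & $t=1$ & $t=2$ & $t=5$ & $t=10$\\\hline
$\lambda=0.5$ & 1.43 & 3.82 & 14.5 & 34.5\\
$\lambda=0.9$ & 1.70 & 6.19 & 90.6 & 540\\
$\lambda=1$ & 1.72 & 6.39 & 147 & 22025
\end{tabular}
\end{center}
Consider the estimation of $\theta$ after five passes. By Corollary~\ref{cor}, the
asymptotic covariance exceeds that of the exact minimizer $x^*$ by $20\%$ for averaged
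SGD, and by less than $0.7\%$ for averaged SAGA.

\section{Conclusion}
Until almost every observation has been sampled, the error of SAGA with the step
\eqref{step} is governed by the observations that it has not yet seen. Stale gradients
and kinks contribute only at lower order. This gives an exact limit law, and shows that
averaged SAGA makes the best possible use of its samples. The results are asymptotic and
the dimension is fixed. The efficiency bound concerns independent uniform sampling, and
does not constrain methods that choose their indices. We have not treated growing
dimension, nor the limit law in the window $n=N\log N+O(N)$.

\appendix
\section{Some useful existing results}\label{app:known}
Besides Bernstein's inequality, we use three classical facts.

\medskip
\noindent\textbf{Martingale central limit theorem}
\citep[Corollary 3.1, with the Cram\'er--Wold device]{hall1980}. Consider a triangular
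array of vector martingale differences, bounded by a deterministic quantity which tends
to zero. If the sum of their conditional covariances tends in probability to a
deterministic matrix $\Sigma$, then their sum converges in law to $\cN(0,\Sigma)$.

\medskip
\noindent\textbf{Convexity lemma} \citep{pollard1991}. If random convex functions on
$\R^d$ converge pointwise in probability to a finite deterministic function, then they
converge uniformly on compact sets, in probability.

\medskip
\noindent\textbf{Esseen's inequality} \citep[see][Lemma 7.17]{tao2006}. For a random
vector $S$ in $\R^d$ and $R>0$,
\[
\sup_y\PP(\|S-y\|\le R)\le C_dR^d\int_{\|z\|\le1/R}\big|\E e^{\ii\langle z,S\rangle}\big|\,dz .
\]
Let $S$ be a sum of $M$ independent copies of a bounded vector with positive definite
covariance. The characteristic function of this vector has modulus at most
$e^{-a\|z\|^2}$ near the origin, for some $a>0$. Hence, for all $R\ge1$,
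\begin{equation}\label{esseen}
\sup_y\PP(\|S-y\|\le R)\le C\big(R/\sqrt M\big)^d .
\end{equation}
Here $C$ depends only on $d$, on the bound, and on a lower bound for the covariance.

\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}
In this appendix, probabilities refer to the data. The vector
$G(x)=\E[\nabla\varphi(x,\omega_1)]$ is a subgradient of $F$, so it equals $\nabla F(x)$
near $\theta$. By Assumption~\ref{a3}, the covariance of $\nabla f_1(z)$ tends to $\Gamma$
as $z\to\theta$. Choose $r_0\le1/2$ such that this covariance is at least $\Gamma/2$ on
$B(\theta,r_0)$, the Hessian of $F$ is Lipschitz on $B(\theta,5r_0)$, and
Assumption~\ref{a3} applies to centres in $B(\theta,r_0)$ and radii up to $4r_0$.

\medskip
\noindent\emph{Step 1: a fixed centre.} Split $\{1,\dots,N\}$ into two halves whose sizes
differ by at most one. Let $z\in B(\theta,r_0)$ and $1/N\le r\le r_0$. Put
$h=r^{3/4}N^{-1/4}\le r$, and fix an $h$-net of $B(z,4r)$ with at most $C(r/h)^d$ points.
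We say that $(z,r)$ is \emph{good for the half $I$} if, for every $y$ in the net,
\[
\Big\|\frac1N\sum_{k\in I}\big(\nabla f_k(y)-\nabla f_k(z)-G(y)+G(z)\big)\Big\|\le h
\qquad\text{and}\qquad\frac1N\sum_{k\in I}\osc_k(z,4r)^2\le5Lr .
\]
In both sums, the terms are independent and bounded, with variance $O(r)$. The first sum
is centred, and the second average has mean at most $4Lr$. We have $Nh^2/r=\sqrt{Nr}$, so
the inequalities of Bernstein and Chebyshev give
\begin{equation}\label{bad}
\PP\big((z,r)\text{ is not good for }I\big)\le C(Nr)^{d/4}e^{-\sqrt{Nr}/C}+\frac C{Nr}
\le\frac C{Nr}.
\end{equation}

Call $(z,r)$ \emph{good} if it is good for both halves. We claim that in this case
\begin{equation}\label{unif}
\|\xi-\nabla f(z)-G(x)+G(z)\|\le Ch\qquad\text{for all }x\in B(z,2r),\ \xi\in\partial f(x).
\end{equation}
Let $W$ be the vector on the left, and assume $W\neq0$. Choose $y$ in the net within
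distance $h$ of $x+2hW/\|W\|$. Then $\|y-x\|\le3h$ and $\langle W,y-x\rangle\ge h\|W\|$.
Since $(z,r)$ is good and $G$ is Lipschitz, $\nabla f(y)-\xi=-W+O(h)$. The
subdifferential is monotone, so $\langle\nabla f(y)-\xi,y-x\rangle\ge0$. This gives
$h\|W\|\le Ch^2$, which is \eqref{unif}.

Suppose in addition that $x^*\in B(z,r)$. Apply \eqref{unif} at $x^*$ with $\xi=0$, and
subtract. For all $x\in B(x^*,r)$ and $\xi\in\partial f(x)$, we obtain
\begin{equation}\label{scale}
\|\xi-G(x)+G(x^*)\|\le Cr^{3/4}N^{-1/4},\qquad\|\xi\|\le C_1r,\qquad\tau^2(x)\le10Lr .
\end{equation}
The last bound holds because $\|\nabla f_k(x)-\zeta_k\|\le\osc_k(z,4r)$. We may assume
$C_1\ge1$.

\medskip
\noindent\emph{Step 2: location of the minimizer.} Let $r=K/\sqrt N$. By \eqref{bad},
$(\theta,r)$ is good with probability tending to one. By Chebyshev's inequality,
$\|\nabla f(\theta)\|\le\rho r/2$ with probability at least $1-\eta/2$, if $K$ is large.
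On these two events, \eqref{unif} and $h=o(r)$ give
$\langle\nabla f(x),x-\theta\rangle>0$ on the sphere $\|x-\theta\|=r$, for $N$ large. By
convexity, $f$ has minimizers, and they all lie in $B(\theta,K/\sqrt N)$. The vectors
$\zeta_k$ exist by the sum rule for subdifferentials.

\medskip
\noindent\emph{Step 3: the random centre.} A plain union bound over the possible positions
of $x^*$ would cost a logarithm. We avoid this as follows: if one half of the data makes
a ball bad, the other half is unlikely to place the minimizer there.

Let $R\ge1$ and consider the scales $r_j=2^{-j}r_0$ with $r_j\ge R/N$. Let $\mathcal Z_j$
be a deterministic $r_j$-net of $B(\theta,K/\sqrt N)$, with $\mathcal Z_0=\{\theta\}$ and
\[
|\mathcal Z_j|\le C\Big(1+\frac K{r_j\sqrt N}\Big)^d .
\]
Let $\mathcal E$ be the event that, for some $j\ge1$ and $z\in\mathcal Z_j$, the pair
$(z,r_j)$ is not good and $\|\nabla f(z)\|\le2C_1r_j$.

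Fix $j$, $z$ and a half $I$. Being good for $I$ depends only on the observations in $I$.
Given these, we apply \eqref{esseen} to $\sum_{k\notin I}\nabla f_k(z)$ with radius
$2C_1Nr_j$. Together with \eqref{bad}, this gives
\[
\PP\big((z,r_j)\text{ is not good for }I,\ \|\nabla f(z)\|\le2C_1r_j\big)
\le\frac C{Nr_j}\min\big(1,r_j\sqrt N\big)^d .
\]
Summing over $I$, $z$ and $j$, we find
\[
\PP(\mathcal E)\le C(1+K)^d\sum_j\frac1{Nr_j}\le\frac{2C(1+K)^d}R .
\]
Choose $R$ so that this is at most $\eta/2$.

Define $\Omega_N$ by the following conditions: the two events of Step 2 occur,
$\mathcal E$ does not, $(\theta,r_0)$ is good, and
$N^{-1}\sum_k\nabla f_k(\theta)\nabla f_k(\theta)^T$ is within $N^{-1/4}$ of $\Gamma$. The
last two conditions have probability tending to one, so $\liminf\PP(\Omega_N)\ge1-\eta$.

On $\Omega_N$, choose $z_j\in\mathcal Z_j$ within distance $r_j$ of $x^*$. If
$(z_{j-1},r_{j-1})$ is good, then \eqref{scale} gives $\|\nabla f(z_j)\|\le2C_1r_j$. As
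$\mathcal E$ does not occur, $(z_j,r_j)$ is good too. By induction, \eqref{scale} holds at
every scale $r_j$.

Given $x\in B(x^*,r_0)$, apply \eqref{scale} at the smallest scale with
$r_j\ge\max(\|x-x^*\|,R/N)$. This scale satisfies $r_j\le2R\,\ell(x)$, which proves
\eqref{tau}. It also proves \eqref{lin}, because
\[
\|G(x)-G(x^*)-H(x-x^*)\|\le C\ell(x)\big(\ell(x)+N^{-1/2}\big).
\]
Finally, $\tau^2(\theta)\le CN^{-1/2}$ and the Cauchy--Schwarz inequality give
$\|\Gamma_N-\Gamma\|\le CN^{-1/4}$. \qed

\section{Proof of Lemma~\ref{lem:loc}}\label{app:loc}
By Assumption~\ref{a1}, $\tau^2(x)\le C(1+\|x-x^*\|^2)$ on all of $\R^d$. Put
$M_i=1+\max_{j\le i}\E V_j$. From \eqref{dec} and \eqref{A},
\[
\E A_i\le C\min(1,i/N)\,M_{i-1},\qquad \E\|D_i\|^2\le CM_{i-1}.
\]
The inner product in \eqref{V} is nonnegative by convexity. Hence
$M_i\le(1+C\gamma_i^2)M_{i-1}$, and $M_n\le C$ by \eqref{sq}. This proves the moment
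bounds. Summing \eqref{V} then gives
\begin{equation}\label{sumdrift}
\sum_{i\le n}\gamma_i\,\E\langle e_{i-1},\nabla f(X_{i-1})\rangle\le C .
\end{equation}

Fix $0<r'<r$ and integers $1\le n_1<n_0$. For $N$ large, \eqref{secant} gives
$\langle x-x^*,\nabla f(x)\rangle\ge\mu r'^2/2$ when $\|x-x^*\|=r'$. By monotonicity along
rays, the same bound holds when $\|x-x^*\|\ge r'$. Let $T$ be the first $i\ge n_1$ with
$\|e_i\|\le r'$. Since $\gamma_i\ge\kappa(1)/i$, \eqref{sumdrift} yields
\[
\PP(T>n_0)\le\frac{C}{r'^2\sum_{n_1<i\le n_0}1/i}.
\]
The process $V_i-\sum_{j\le i}\gamma_j^2\,\E[\|D_j\|^2|\F_{j-1}]$ is a supermartingale. We
apply optional stopping between $T$ and the next exit from $B(x^*,r)$, capped at $n$.
With \eqref{sq}, this gives
\[
\PP\Big(T\le n_0,\ \max_{T\le i\le n}\|e_i\|>r\Big)\le\frac{r'^2+C/\sqrt{n_1}}{r^2}.
\]
To conclude, choose $r'$ small, then $n_1$ large, then $n_0$ large. \qed

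\section{Proofs of Theorems~\ref{th:clt} and~\ref{th:avg}}\label{app:clt}
We keep the notation of the proof of Theorem~\ref{th:rate}, and we now have
$c_n^3m_n=o(N^2)$. For $i>n_0$, set
\[
R_i=\nabla f(X_{i-1})-He_{i-1},\qquad Z_i=\varepsilon_i+\chi_{i-1}(\varepsilon_i'+R_i).
\]
On the event $\{\chi_n=1\}$,
\begin{equation}\label{linrec}
e_i=(I_d-\gamma_iH)e_{i-1}-\gamma_iZ_i,\qquad n_0<i\le n .
\end{equation}
The probability of this event is at least $1-\eta'-o(1)$, and $\eta'$ is arbitrary. It is
therefore enough to show that, on this event, each normalized error agrees up to
$o_\PP(1)$ with a random vector having the stated limit.

Let $\delta_i=m_i^{-1/4}+(c_n^3m_n/N^2)^{1/8}$. Since $c_i\le C\log(1+m_i)$, relations
\eqref{A}, \eqref{beta}, \eqref{lin} and \eqref{ybound} give
\begin{equation}\label{rem}
\E[\chi_{i-1}\|\varepsilon_i'\|^2]\le Cv_i\delta_i,\qquad
\E[\chi_{i-1}\|R_i\|]\le C\big(z_i+z_i^{3/8}N^{-1/4}\big)\le\frac{C\delta_i}{\sqrt{m_i}} .
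\end{equation}

Introduce the rescaled times $u_i=m_i/m_n$ and their increments $\Delta_i=1/(v_im_n)$.
They form a partition of $[0,1]$ with mesh $1/b_n\to0$. For $a>-1$, we have
$\sum_{u_i\le\epsilon}\Delta_iu_i^a\le C\epsilon^{a+1}$. On $\{u_i\ge\epsilon\}$, both
$m_i$ and $i$ tend to infinity uniformly, because $m_i\le4i$ for $i\le N$. Consequently,
for every $a>-1$,
\begin{equation}\label{riemann}
\sum_{n_0<i\le n}\Delta_iu_i^a\to\frac1{a+1},\qquad
\sum_{n_0<i\le n}\Delta_iu_i^a\Big(\delta_i+\frac1{\sqrt{\min(i,N)}}\Big)\to0 .
\end{equation}

\begin{lemma}\label{lem:mart}
Let $B_i=B_{N,i}$ be deterministic matrices of a fixed size, with $d$ columns. Assume that
$\|B_i\|\le Cu_i^a$ for some $a>-1/2$, and that
$\sum_{n_0<i\le n}\Delta_iB_i\Gamma B_i^T\to\Sigma$. Then
\[
\frac1{\sqrt{m_n}}\sum_{n_0<i\le n}\frac{B_iZ_i}{v_i}
\overset{\mathcal L}{\longrightarrow}\cN(0,\Sigma).
\]
\end{lemma}
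\begin{proof}
The terms $\chi_{i-1}\varepsilon_i'$ are martingale differences. By \eqref{rem}, their
contribution has second moment at most $C\sum\Delta_iu_i^{2a}\delta_i$. The contribution of
the terms $\chi_{i-1}R_i$ has first moment at most $C\sum\Delta_iu_i^{a-1/2}\delta_i$.
Both bounds tend to zero by \eqref{riemann}.

It remains to treat the martingale with increments $B_i\varepsilon_i/(v_i\sqrt{m_n})$. By
\eqref{clockfacts}, their squared norms are at most
\[
\frac{Cu_i^{2a+1}}{m_iv_i^2}\le Cu_i^{2a+1}\Big(\frac1{m_i}+\frac{m_i}{N^2}\Big)
\le C\Big(m_n^{-\min(2a+1,1)}+\frac{m_n}{N^2}\Big)\to0 .
\]
The conditional covariance of $\varepsilon_i$ is
\[
Q_i=\frac1N\sum_k\big(1-\lambda(2-\lambda)s_{i-1,k}\big)\zeta_k\zeta_k^T
-\bar\zeta_i\bar\zeta_i^{\,T},\qquad
\bar\zeta_i=\frac\lambda N\sum_ks_{i-1,k}\,\zeta_k .
\]
The first term has mean $v_i\Gamma_N$, and $\bar\zeta_i$ has mean zero. Put $p=q^{i-1}$ and
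$p'=(1-2/N)^{i-1}\in[0,p^2]$. The covariance matrix of $(s_{i-1,k})_k$ is
\begin{equation}\label{occ}
(p-p')I_N+(p'-p^2)\mathbf 1\mathbf 1^T\preceq pI_N .
\end{equation}
As $p\le v_i$, we deduce
\[
\E\|Q_i-v_i\Gamma\|\le Cv_i\big((Nv_i)^{-1/2}+N^{-1/4}\big).
\]
This is $o(v_i)$ uniformly in $i\le n$, since $Nv_i\ge N^2/(N+m_n)\to\infty$. The sum of
the conditional covariances is $\sum\Delta_iB_i(Q_i/v_i)B_i^T$, and it therefore tends to
$\Sigma$ in probability. The martingale central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Let $\Pi_i=\prod_{j=i+1}^n(I_d-\gamma_jH)$. For an eigenvalue $h$ of $H$ and $j>n_0$,
\[
\log(1-ch/b_j)=ch\log(m_{j-1}/m_j)+O(b_j^{-2}).
\]
By \eqref{sq}, $\Pi_i=u_i^{cH}\big(I_d+O(\min(i,N)^{-1/2})\big)$ for $i\ge n_0$. Solving
\eqref{linrec} gives
\[
\sqrt{m_n}\,e_n=\sqrt{m_n}\,\Pi_{n_0}e_{n_0}
-\frac1{\sqrt{m_n}}\sum_{n_0<i\le n}\frac{B_iZ_i}{v_i},\qquad B_i=\frac{c\,\Pi_i}{u_i}.
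\]
The first term is $O(m_n^{1/2-c\rho})=o(1)$. We have $\|B_i\|\le Cu_i^{c\rho-1}$, with
$c\rho-1>-1/2$. Applying \eqref{riemann} entry by entry in an eigenbasis of $H$, we get
\[
\sum_{n_0<i\le n}\Delta_iB_i\Gamma B_i^T\to
c^2\int_0^1u^{cH-I_d}\,\Gamma\,u^{cH-I_d}\,du=\Sigma_c .
\]
Lemma~\ref{lem:mart} gives the first assertion. For $\lambda=1$, formula
\eqref{clocksaga} shows that $m_n=o(N^2)$ if and only if $Nq^n\to\infty$, that is
$\log N-n/N\to\infty$. In this range, $m_n\sim N(e^{n/N}-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avg}]
Let $w_i=1/(\gamma_iv_i)=m_i/c_i$. By Lemma~\ref{lem:clock}, $w_i\le w_{i+1}\le3w_i$. For
$n_0\le j<l\le n$, relation \eqref{linrec} gives
\[
H\sum_{j<i\le l}\frac{e_{i-1}}{v_i}
=\Big(w_{j+1}e_j-w_le_l+\sum_{j<i<l}(w_{i+1}-w_i)e_i\Big)-\sum_{j<i\le l}\frac{Z_i}{v_i}.
\]
By \eqref{ybound}, $\E[\chi_n\|e_i\|]\le Cw_i^{-1/2}$. On $\{\chi_n=1\}$, the first moment
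of the bracket is thus at most $C\sqrt{w_n}$. This is $o(\sqrt{m_n})$, because
$c_n\to\infty$. By Lemma~\ref{lem:loc}, $\sum_{i\le n_0}e_{i-1}/v_i=O_\PP(1)$. Hence, on
$\{\chi_n=1\}$ and for each $1\le j\le J$,
\[
\frac1{\sqrt{m_n}}\sum_{l_{j-1}<i\le l_j}\frac{e_{i-1}}{v_i}
=-\frac1{\sqrt{m_n}}\sum_{\max(l_{j-1},n_0)<i\le l_j}\frac{H^{-1}Z_i}{v_i}+o_\PP(1).
\]
Let $B_i$ be the $Jd\times d$ matrix whose $j$-th block is
$H^{-1}\mathbf 1_{\{l_{j-1}<i\le l_j\}}$. Since $u_{l_j}\to j/J$, Lemma~\ref{lem:mart}
applies with $a=0$. The limit covariance is block diagonal, with blocks $\Sigma^*/J$. As
$m_{l_j}-m_{l_{j-1}}\sim m_n/J$, this is the second assertion. The first one is the case
$J=1$.
\end{proof}

\section{Proof of Theorem~\ref{th:eff}}\label{app:eff}
Probabilities now refer to all sources of randomness. Let $m_n$ be given by
\eqref{clocksaga}, so that $m_n\sim N(e^{n/N}-1)$ and $m_n=o(N^2)$. Passing to a
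subsequence, we may assume $q^n\to p\in[0,1)$.

Let $\cU$ be the set of indices that have not been drawn, and let $M=|\cU|$. By
\eqref{occ}, $M$ has mean $Nq^n\to\infty$ and variance at most $Nq^n$. Hence, in
probability,
\begin{equation}\label{M}
M\to\infty,\qquad\frac{m_nM}{N^2}\to1-p .
\end{equation}
Let $\cD$ be generated by $(U_i,\omega_{U_i})_{i\le n}$ and the auxiliary randomness. Given
$\cD$, the observations $(\omega_k)_{k\in\cU}$ are independent with law $P$.

\medskip
\noindent\emph{Step 1: the effect of the unsampled observations.} Consider the convex
function
\[
\widetilde f=\E[f\mid\cD]=\frac1N\Big(\sum_{k\notin\cU}f_k+MF\Big).
\]
It converges pointwise in probability to $F$, whose unique minimizer is $\theta$. By the
convexity lemma, there is a $\cD$-measurable $\widetilde x$ which minimizes $\widetilde f$
with probability tending to one, and $\widetilde x\to\theta$ in probability. The optimality
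condition reads $-MG(\widetilde x)\in\sum_{k\notin\cU}\partial f_k(\widetilde x)$. Therefore
\[
\xi=\frac1N\sum_{k\in\cU}\big(\nabla f_k(\widetilde x)-G(\widetilde x)\big)
\in\partial f(\widetilde x).
\]
Given $\cD$, the vectors $\nabla f_k(\widetilde x)-G(\widetilde x)-\nabla f_k(\theta)$,
$k\in\cU$, are independent and centred. By Assumption~\ref{a3}, their second moment is at
most $L\|\widetilde x-\theta\|$ when $\widetilde x$ is near $\theta$. With \eqref{M}, this
gives
\[
\sqrt{m_n}\,H^{-1}\xi=Y+o_\PP(1),\qquad
Y=\frac{\sqrt{m_n}}N\sum_{k\in\cU}H^{-1}\nabla f_k(\theta).
\]
By the ordinary central limit theorem, the law of $Y$ given $\cD$ converges in probability
to $\cN_d(0,(1-p)\Sigma^*)$.

Now apply \eqref{lin} at $x=\widetilde x$. Since $\ell(\widetilde x)\to0$ in probability,
Young's inequality gives $\ell(\widetilde x)=O_\PP(\|\xi\|+1/N)=O_\PP(m_n^{-1/2})$. The
right-hand side of \eqref{lin} is then $o_\PP(m_n^{-1/2})$, because $m_n\to\infty$ and
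$m_n=o(N^2)$. We conclude that
\[
W:=\sqrt{m_n}\,(\widehat X-x^*)=T+Y+o_\PP(1),
\]
where $T=\sqrt{m_n}\,(\widehat X-\widetilde x)$ is $\cD$-measurable.

\medskip
\noindent\emph{Step 2: convolution.} Let
$S=N^{-1/2}\sum_{k=1}^NH^{-1}\nabla f_k(\theta)$. This is a function of the data, and it
converges in law to $\cN_d(0,\Sigma^*)$. Put $a=\lim\sqrt{N/m_n}=\sqrt{p/(1-p)}$. Then
$S=S'+aY+o_\PP(1)$, where $S'$ is the sum over $k\notin\cU$ and is $\cD$-measurable. Hence
\begin{equation}\label{key}
W+aS=(T+aS')+(1+a^2)Y+o_\PP(1).
\end{equation}
Fix $z\in\R^d$, let $\sigma^2=z^T\Sigma^*z$, and let $\widehat\nu$ be the characteristic
function of $\nu$. Conditioning on the data gives
\[
\E\,e^{\ii\langle z,W+aS\rangle}\to\widehat\nu(z)\,e^{-a^2\sigma^2/2}.
\]
If $n/N\to\infty$, then $a=0$, and this step requires only ordinary convergence in law. On
the other hand, we can condition on $\cD$ in \eqref{key}. Since $(1+a^2)(1-p)=1$,
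\[
\E\,e^{\ii\langle z,W+aS\rangle}
=e^{-(1+a^2)\sigma^2/2}\;\E\,e^{\ii\langle z,T+aS'\rangle}+o(1).
\]
Thus $\E\,e^{\ii\langle z,T+aS'\rangle}\to\widehat\nu(z)\,e^{z^T\Sigma^*z/2}$ for every $z$.
The limit is continuous, so by L\'evy's theorem it is the characteristic function of a
probability measure $\nu'$. This means that $\nu=\cN_d(0,\Sigma^*)*\nu'$. \qed

\end{document}
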